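# How Large a Lead Does the Block-List Need? A Phase Transition for Distributed Kaczmarz with Adversarial Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed Kaczmarz method of Li, Huang and Needell follows the mode of $n$ sampled workers and permanently blocks workers who miss the mode too often. Reliable workers also miss the mode, and each removal changes later votes, so the block-list may keep an adversarial category and discard everyone else. We determine the lead that $N$ reliable workers need over each of $k$ adversarial categories to prevent this. The answer is sharp up to constants for every counter threshold, and it has a phase transition. For $n=3$ and a fixed threshold, the critical lead is $\sqrt N$ for $k\le3$, $\sqrt{N\log N}$ for $k=4$, and $N^{1-2/k}$ for $k\ge5$. To recognize a lead of one worker, the critical threshold is $N$, $N\log\log N$ and $N^{2-4/k}/\log N$, respectively.

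## 1 Introduction

A server that distrusts its workers can give the same task to several of them and stop employing those who are often outvoted. Li, Huang and Needell [1] apply this idea to the randomized Kaczmarz (RK) method for $\mathbf A\mathbf x^*=\mathbf b$, where $\mathbf A$ has full column rank.

The workers form categories $0,\dots,k$ of sizes $N_0,\dots,N_k$. Given row $i$ and the iterate $\mathbf x$, a worker in category $\ell$ returns $\mathbf b[i]+\mathbf e_\ell[i]-\langle\mathbf A_i,\mathbf x\rangle$. Category $0$ is reliable, so $\mathbf e_0=0$. We assume that $\mathbf e_0[i],\dots,\mathbf e_k[i]$ are distinct for every $i$.

Say that a category *takes over* if all other workers are eventually blocked while at least $n$ of its own remain. From then on the server solves that category's system, whether or not it is the right one. We ask by how much $N_0$ must exceed the other sizes for the reliable category to take over.

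### 1.1 Contribution

(i) We identify an exponent $\gamma$, computed from the distribution of one vote, that governs the long-run behavior of the block-list. (ii) We find the critical lead for every counter threshold, with matching upper and lower bounds. The upper bound allows arbitrary adversarial category sizes. (iii) We show that the best regime, $\gamma>1/2$, requires $n\gtrsim k^3/\log k$ when everyone outside the mode is penalized. If only isolated workers are penalized, $n>k/2+1$ suffices.

### 1.2 Related work

**Kaczmarz method.** Strohmer and Vershynin [2] proved linear convergence of RK. The block-list of [1] is developed further in [3], which studies who is blocked after one updating cycle and estimates the probabilities by simulation. Shvaiko, Huang and Rebrova [4] use a similar device to screen rows. The present question concerns the feedback accumulated over all removals.

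**Elimination processes.** With $n=3$, $k=1$ and blocking at the first disagreement, the pair of category sizes, each reduced by one, is the OK Corral process [5, 6]. Our use of a separate clock for each category follows the decoupling idea of [6]. Függer, Nowak and Rybicki [7] bound the lead needed in related two-species competitions.

The closest work with many types concerns pair annihilation [8]. Using rate equations for second moments, Ben-Naim and Krapivsky [9] predicted that the number of survivors changes its scaling at three species. The mechanism behind our transition, a competition between amplified early differences and late fluctuations, is theirs. Our case $n=2$ with immediate blocking has the same mean-field equations. To my knowledge, neither a proof of the critical lead for these many-category processes nor any prediction of its dependence on the counter threshold was available.

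## 2 Algorithm

We use the method of [1], with the counters inspected after every iteration. A counter increment is called a *strike*.

> **Algorithm 1: Distributed RK with threshold $\tau$**
>
> All workers start active, with no strikes. While at least $n\ge2$ are active:
>
> 1. Draw row $i$ with probability $\|\mathbf A_i\|^2/\|\mathbf A\|_F^2$.
> 2. Send it to a uniformly random committee of $n$ distinct active workers.
> 3. Group equal answers and choose a largest group uniformly at random. If it has at least $q$ members, take the Kaczmarz step with its answer.
> 4. Assign strikes, and block every worker who has $\tau$ of them.

The quorum satisfies $1\le q\le n-1$. The *mode rule* of [1] strikes every member outside the chosen group whenever the quorum is met. The *lone rule*, for $n\ge3$, strikes every member with whom no other member agrees.

Our results cover every *admissible* rule. Such a rule may be randomized, treats members symmetrically, sees only which answers agree, and satisfies the following conditions.

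- **(R1)** A unanimous committee receives no strikes.
- **(R2)** If $n-1$ members agree and one dissents, then with probability at least $1/2$ the dissenter, and nobody else, is struck.
- **(R3)** Fix $n-1$ answers and two values given by $i>i'\ge0$ of them. The last member is no more likely to be struck for giving the first value than the second.

Both rules above are admissible. Only (R3) for the mode rule needs an argument. If a worker can be struck after joining the group of size $i$, then a third group has size at least $\max(i+1,q)$. The worker is then certainly struck after joining the group of size $i'$.

## 3 Theoretical Results

Throughout, $n$, $k$ and the rule are fixed. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on them. They never depend on $\tau$.

### 3.1 The Amplification Exponent

Give the $n$ members independent uniform categories among $j+1$ possibilities. Let $s_j$ be the expected number of other members who agree with a given member, conditional on that member being struck. Define

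$$\gamma_j=\frac{n-1-(j+1)s_j}{j},\qquad \gamma=\min_{1\le j\le k}\gamma_j .$$

Lemma 4.1 below shows that $\gamma>0$.

**Proposition 3.1.** *Every admissible rule has $\gamma\le(n-1)/k$. Equality holds for the lone rule, and for the mode rule when $n\le3$ or $q=n-1$. For the mode rule with $q\le\lceil n/(k+1)\rceil$ and large $k$, the inequality $\gamma\ge1/2$ requires $n\ge ck^3/\log k$, with $c$ absolute.*

*Proof.* The first two claims hold because $s_j\ge0$, with equality when only isolated workers are struck.

For the last claim, put $K=k+1$ and $\mu=n/K$. Let $M=\mu+R$ be the largest group size for $K$ uniform categories. The quorum is always met, so counting agreeing pairs gives

$$s_k=\frac{n(n-1)/K-\mathbb E M(M-1)}{\mathbb E(n-M)},\qquad \gamma_k=\frac{\mathbb E[M(KR-k)]}{k\,\mathbb E(n-M)} .$$

The number of ordered disagreeing pairs is at most $2n(n-M)$ and has mean at least $n^2/4$. Hence $\mathbb E(n-M)\ge n/8$. Bernstein's inequality and a union bound give $\mathbb ER^2\le C(\mu\log K+\log^2K)$. Therefore, with $C$ absolute,

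$$\gamma_k\le \frac{16\,\mathbb E(\mu R+R^2)}{n}\le C\left(\sqrt{\frac{n\log K}{K^3}}+\frac{\log K}{K}+\frac{\log^2K}{n}\right).$$

If $\gamma\ge1/2$, then $n>k/2$, so the last two terms tend to zero as $k\to\infty$. ∎

### 3.2 Critical Lead and Convergence Guarantee

Define

$$\Delta_c(N,\tau)=\frac{\sqrt N}{\tau}\Bigg(\sum_{i=1}^{\lfloor\log N\rfloor}e^{(1-2\gamma)i}\Big(1+\frac\tau i\Big)\Bigg)^{1/2}.$$

Evaluating the sum gives, for large $N$,

$$\Delta_c\asymp\begin{cases}\sqrt{N/\tau},&\gamma>1/2,\\[2pt] \tau^{-1}\sqrt{N(\log N+\tau\log\log N)},&\gamma=1/2,\\[2pt] \tau^{-1}N^{1-\gamma}\sqrt{1+\tau/\log N},&\gamma<1/2.\end{cases}$$

**Theorem 3.2.** *For every $\Theta\ge1$ there is $c_\Theta>0$ such that the following hold for all sufficiently large $N$ and all integers $\tau\ge1$.*

*(a) If $N_0=N$ and $N_\ell\le N-\Theta\Delta_c$ for all $\ell\ge1$, then the reliable category takes over with probability at least $1-C/\Theta^2$.*

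*(b) Let $j\le k$ satisfy $\gamma_j=\gamma$. If $N_0,\dots,N_j\in[N-\Theta\Delta_c,N]$ and the other categories are empty, then each of the categories $0,\dots,j$ takes over with probability at least $c_\Theta$.*

**Corollary 3.3.** *Let $N_0=N\to\infty$, and let the integers $\tau\ge1$ and $\Delta\in[1,N]$ depend on $N$. Take the worst case over systems, error vectors and sizes $N_1,\dots,N_k\le N-\Delta$. The probability that Algorithm 1 converges to $\mathbf x^*$ tends to one if and only if $\Delta/\Delta_c\to\infty$. For $\Delta=1$ this is equivalent to $\tau/\tau_c\to\infty$, where*

$$\tau_c=\begin{cases}N,&\gamma>1/2,\\ N\log\log N,&\gamma=1/2,\\ N^{2-2\gamma}/\log N,&\gamma<1/2.\end{cases}$$

*Proof.* After a reliable takeover the iteration is ordinary RK. Its expected squared error contracts by $1-\sigma_{\min}^2(\mathbf A)/\|\mathbf A\|_F^2$ per step [2], so it converges almost surely. Thus (a) gives sufficiency.

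For necessity, apply (b) along a subsequence on which $\Delta/\Delta_c$ is bounded. Take $\mathbf A$ without zero rows and $\mathbf e_\ell=\mathbf A\mathbf v_\ell$ with generic $\mathbf v_\ell$. If category $1$ takes over, the limit is $\mathbf x^*+\mathbf v_1$. The last claim follows from the formula for $\Delta_c$. ∎

Table 1 gives some examples.

| Rule | $n$ | $k$ | $\gamma$ | Critical lead, fixed $\tau$ | $\tau_c$ |
|---|---|---|---|---|---|
| mode | 3 | 3 | 2/3 | $N^{1/2}$ | $N$ |
| mode | 3 | 4 | 1/2 | $(N\log N)^{1/2}$ | $N\log\log N$ |
| mode | 3 | 5 | 2/5 | $N^{3/5}$ | $N^{6/5}/\log N$ |
| mode | 3 | 10 | 1/5 | $N^{4/5}$ | $N^{8/5}/\log N$ |
| lone | 7 | 10 | 3/5 | $N^{1/2}$ | $N$ |

*Table 1: Orders of growth given by Corollary 3.3.*

## 4 Proof of Theorem 3.2

We give each category a clock in which its workers have Gamma-distributed lifetimes. If $F_\ell$ is its survival curve in that clock, then nearly tied categories use up the quantity $\int F_\ell^\gamma$ at the same rate, to first order. The critical lead is the one whose effect on this integral matches its random fluctuation.

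Empty categories are discarded. By symmetry, in both parts we call the intended winner category $0$. All $o(1)$ terms are uniform in $\tau$.

### 4.1 Clocks and Drift

Let $a_\ell(t)$ count the active workers of category $\ell$, and put $|a|=\sum_\ell a_\ell$. Run iterations at rate $|a|/n$, so that each active worker joins committees at rate one.

Let $t_*$ be the first time that all other categories are extinct or $a_0<\max(n,|a|/(4k+4))$. Before $t_*$, by (R2), every active worker outside category $0$ is struck alone at rate at least $c$. Thus $t_*<\infty$ almost surely. As a device for the analysis, after $t_*$ we strike all remaining workers independently at rate one.

Let $\kappa_\ell\le1$ be the strike rate of an active worker in category $\ell$, with $\kappa_\ell=1$ if that category is extinct. Put

$$\Lambda_\ell(t)=\int_0^t\kappa_\ell,\qquad x=\Lambda_0,\qquad u_\ell=\Lambda_\ell-x,\qquad z_\ell=1-a_\ell/a_0 .$$

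**Lemma 4.1.** *Suppose $t<t_*$, $|a|\ge C$ and $\ell\ge1$.*

1. *We have $\kappa_\ell-\kappa_0=\beta_\ell z_\ell$ with $c\le\beta_\ell\le C$.*
2. *We have $\kappa_0\le n(|a|-a_0)/|a|$. If $a_\ell\ge a_0/3$, then $\kappa_0\ge c$.*
3. *If $a_\ell\ge a_0/3$ and $a/|a|$ is within $\delta$ of the uniform distribution on $j+1$ categories including $0$ and $\ell$, then $\Gamma_\ell:=\beta_\ell/\kappa_0=\gamma_j+O(\delta+1/|a|)$.*

*Proof.* Part 2 follows from (R1) and (R2). If $a_\ell=0$, part 1 follows from (R1), so assume $a_\ell\ge1$.

Put $p=a/|a|$. Let $\bar\kappa_\ell(p)$ be the strike probability when the other members are drawn independently from $p$. Pair committees by exchanging categories $0$ and $\ell$. By (R3), $\bar\kappa_\ell-\bar\kappa_0$ is a nonnegative combination of the terms $p_0^ip_\ell^{i'}-p_0^{i'}p_\ell^i$ with $i>i'$. By (R1) and (R2), the coefficient for $i=n-1$ is at least $1/2$. Hence

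$$\bar\kappa_\ell-\bar\kappa_0=(p_0-p_\ell)G(p)$$

for a polynomial $G\ge p_0^{n-2}/2$.

Without replacement, $\kappa_\ell-\kappa_0$ is a polynomial in $a$ divided by $(|a|-1)\cdots(|a|-n+1)$. That polynomial is antisymmetric in $a_0,a_\ell$ and has the same leading homogeneous part. Thus $\beta_\ell=p_0G(p)+O(1/|a|)$, which proves part 1.

At the uniform distribution, multiply $p_0$ by $1+\theta$ and $p_\ell$ by $1-\theta$. Differentiating the multinomial weights gives

$$\partial_\theta\log\bar\kappa_0\big|_{\theta=0}=s_j-\frac{n-1-s_j}{j}=-\gamma_j .$$

The derivative for $\bar\kappa_\ell$ is the opposite. So $p_0G/\bar\kappa_0=\gamma_j$ at this point. Part 3 follows because the denominator is bounded below. ∎

### 4.2 Survival Curves

Let $S(y)=\mathbb P(\mathrm{Gamma}(\tau,1)>y)$, $H=-\log S$, $h=H'$ and $m=NS$. Define $x_i$ by $H(x_i)=i$. For $1\le i\le i_*:=\lfloor\log N\rfloor$, set

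$$J_i=[x_{i-1},x_i],\qquad m_i=Ne^{-i},\qquad L_i=\sqrt{1+\tau/i},$$

$$\sigma_i=m_i^{\gamma-1/2}L_i,\qquad \sigma^2=\sum_i\sigma_i^2,\qquad w_i=\frac{\sigma}{L_im_i^\gamma}=\frac{\sigma}{\sigma_i\sqrt{m_i}} .$$

Then $\Delta_c=N^{1-\gamma}\sigma/\tau$. Directly from the definitions,

$$w_i\ge m_i^{-1/2},\qquad e^\gamma\le w_{i+1}/w_i\le C,\qquad \Delta_c/N\le Cw_1=o(1).$$

In particular, when $w_i$ is small, $m_i$ is large and $i$ is well below $i_*$.

**Lemma 4.2.** *The function $h$ is nondecreasing, and $\tau\le x_1\le\tau+C\sqrt\tau$. For $i\ge2$ we have $|J_i|\asymp1/h\asymp L_i$ on $J_i$. For fixed $\alpha>0$ and $y\ge x_1$,*

$$\int_y^\infty S^\alpha\asymp \frac{S(y)^\alpha}{h(y)},\qquad\int_0^\infty S^\alpha\asymp\tau,\qquad\int_0^{x_1}\sqrt{1-S}\le C\sqrt\tau .$$

*Proof.* We have $1/h(y)=\int_0^\infty(1+v/y)^{\tau-1}e^{-v}\,dv$, so $h$ is nondecreasing. For $y\ge\tau$ the integrand is decreasing and log-concave. At $v=y/(y-\tau+\sqrt\tau)$ it lies in $[c,1-c]$, because $r-r^2/2\le\log(1+r)\le r-r^2/6$ on $[0,1]$. Hence $h(y)\asymp(y-\tau+\sqrt\tau)/y$.

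A log-concave variable exceeds its mean with probability in $[1/e,1-1/e]$, so $c\le H(\tau)\le1$. Integrating $h$ gives $H(y)\asymp yh(y)^2$ and $y\asymp\tau+H(y)$ for $y\ge\tau$. Thus $h^{-2}\asymp1+\tau/H$, which yields all claims except the last. That one follows from $1-S(\tau-v)\le e^{-v^2/(2\tau)}$. ∎

For a worker $v$ in category $\ell$, let $\xi_v$ be the value of $\Lambda_\ell$ when $v$ is blocked. Put

$$F_\ell(y)=\#\{v\text{ in category }\ell:\xi_v>y\},\qquad \bar F_\ell=\mathbb EF_\ell,\qquad \varepsilon_\ell=F_\ell-\bar F_\ell .$$

Then $a_\ell=F_\ell(\Lambda_\ell)$. Whenever Lemma 4.1 applies and $|z_\ell|\le2/3$, we have $d\Lambda_\ell/dx=1+\Gamma_\ell z_\ell$. Expanding $(1-z_\ell)^\gamma(1+\Gamma_\ell z_\ell)$ gives the basic identity

$$\frac{d}{dx}\int_x^{\Lambda_\ell}F_\ell^\gamma=F_0(x)^\gamma-F_\ell(x)^\gamma+a_0^\gamma\big[(\Gamma_\ell-\gamma)z_\ell+O(z_\ell^2)\big].\tag{1}$$

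For the lower bound we need a slightly more general process. A worker of category $\ell$ with $r$ strikes is struck at rate $\rho_r(\Lambda_\ell)\kappa_\ell$, and at most $n$ workers are struck at once. The functions $\rho_r$ are bounded, deterministic, and may depend on $\ell$. By time change, $\xi_v$ is distributed as the $\tau$-th jump time $\xi$ of a birth process with rates $\rho_r$. We require that its density relative to $\mathrm{Gamma}(\tau,1)$ is at most $2$. Algorithm 1 is the case $\rho_r\equiv1$, where $\bar F_\ell=N_\ell S$.

**Lemma 4.3.** *Suppose all $N_\ell\le N$, and let $B\ge1$. On an event $\Omega_B$ of probability at least $1-C/B^2$, for all $\ell$ and $i\le i_*$,*

$$\sup_{y\ge x_{i-1}}|\varepsilon_\ell(y)|+\frac1{L_i}\int_{x_{i-1}}^\infty|\varepsilon_\ell|\le Bm_iw_i.\tag{2}$$

*Moreover, if $Bw_i\le c$ and $\bar F_\ell/m$ is monotone and at least $1/4$ on an interval $J\subset[0,x_i]$, then*

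$$\Big|\int_J(F_\ell^\gamma-\bar F_\ell^\gamma)\Big|\le CB\sigma.\tag{3}$$

*Proof.* Fix a category and drop its index. Its lifetimes need not be independent, but they satisfy an analogue of Finner's inequality [10]: for bounded $f$,

$$\mathbb E\exp\Big(\sum_vf(\xi_v)\Big)\le\big(\mathbb Ee^{nf(\xi)}\big)^{N_\ell/n}.\tag{4}$$

To see this, let $M_v$ be the conditional expectation of $e^{nf(\xi)}$ for the birth process, evaluated along worker $v$'s history. It is a positive martingale that jumps only when $v$ is struck, say by the factor $R_v$. For any set $T$ of at most $n$ workers, the AM–GM inequality gives

$$\prod_{v\in T}R_v^{1/n}-1\le\frac1n\sum_{v\in T}(R_v-1).$$

Multiply by the rate at which $T$ is struck and sum over $T$. The right side becomes minus the relative drift of $\prod_vM_v^{1/n}$ between jumps. So this product is a supermartingale, which proves (4).

By (4), sums $\sum_vf(\xi_v)$ have variance at most $CN\operatorname{Var}f(\xi)$ and satisfy Bernstein's inequality with constants depending on $n$.

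*Proof of (2).* The values $S(y)$ with $y\ge x_{i-1}$ fill $(0,e^{1-i}]$. Split this interval dyadically to depth $\lceil\log_2m_i\rceil$, and count the points $S(\xi_v)$ in each cell. At depth $r$, the largest centered count has $L^2$ norm at most

$$C\big(\sqrt{m_i2^{-r}(r+1)}+r+1\big).$$

An initial segment is a union of at most one cell of each depth and part of a finest cell, whose expected count is $O(1)$. So the supremum in (2) has $L^2$ norm $O(\sqrt{m_i})$. The integral term has the same bound, by $\|\varepsilon(y)\|_2\le C\sqrt{NS(y)(1-S(y))}$ and Lemma 4.2. Thus (2) fails at index $i$ with probability at most $C\sigma_i^2/(B\sigma)^2$. These bounds sum to $C/B^2$.

*Proof of (3).* Put $X_i=\int_{J_i}m^{\gamma-1}\varepsilon$. For $2\le i\le i'$, the sum $X_i+\dots+X_{i'}$ is a centered sum of terms $f(\xi_v)$, where

$$0\le f(\xi)\le C\sum_{r=i}^{i'}\sigma_rm_r^{-1/2}\mathbf 1\{\xi>x_{r-1}\}.$$

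Since $\sum_r1/m_r\le C$, we have $\|f\|_\infty^2\le C\sum_{r=i}^{i'}\sigma_r^2$. The same bound holds for $N\mathbb Ef^2\le C\sum_{r,r'}\sigma_r\sigma_{r'}e^{-|r-r'|/2}$. Bernstein's inequality now gives

$$\mathbb E(X_i+\dots+X_{i'})^4\le C(\sigma_i^2+\dots+\sigma_{i'}^2)^2.$$

By [11, Theorem 10.2], such a bound for all blocks implies that some partial sum exceeds $B\sigma$ in absolute value with probability at most $C/B^4$. The first window and any incomplete window contribute at most $CB\sigma$, by (2). So we may include in $\Omega_B$ the bound $|\int_0^ym^{\gamma-1}\varepsilon|\le CB\sigma$ for all $y\le x_{i_*}$.

Finally, on $J$ we have $F^\gamma-\bar F^\gamma=\gamma\bar F^{\gamma-1}\varepsilon+O(m^{\gamma-2}\varepsilon^2)$. Integration by parts bounds the integral of the linear term by $CB\sigma$, because $(\bar F/m)^{\gamma-1}$ is bounded and monotone. By (2), the quadratic term contributes at most $CB^2\sigma\sum_{r\le i}w_r\le CB\sigma$. ∎

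### 4.3 A Sufficient Head Start

The next lemma is deterministic on $\Omega_B$.

**Lemma 4.4.** *There is a constant $C_0$ with the following property. Suppose $N/2\le N_0\le N$, and $\bar F_\ell=N_\ell'S$ on $[x_I,\infty)$ for some $1\le I\le i_*$, where $N'_\ell\le N'_0=N_0$. Suppose that at a time $t_1<t_*$,*

$$x=x_I,\qquad u_\ell\ge \Phi\sigma m_I^{-\gamma}\quad\text{for all }\ell\ge1,$$

*where $\Phi\ge C_0B$ and $\Phi w_I\le1$. Then category $0$ takes over on $\Omega_B$.*

*Proof.* Evaluate $m$ and $h$ at $x$, and put $w=\sigma hm^{-\gamma}$, so that $w\asymp w_i$ when $x\in J_i$. Define

$$r_\ell=\frac{N_\ell'S(\Lambda_\ell)}{N_0S(x)},\qquad V=\sum_{\ell\ge1}r_\ell(1-r_\ell).$$

Call $\ell\ge1$ *close* if $r_\ell\ge1/2$. Fix a small constant $\eta$. We show that, throughout $[t_1,t_*]$,

$$u_\ell\ge0\quad\text{and}\quad Bw\le\eta(1-r_\ell)\qquad\text{for all }\ell\ge1.\tag{5}$$

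Under (5), estimate (2) gives $a_0\asymp m\ge c/\eta^2$ and $z_\ell=1-r_\ell+O(Bw)\asymp1-r_\ell$. So (5) at time $t_*$ implies a takeover.

While (5) holds, Lemma 4.1 and the monotonicity of $h$ give

$$\dot u_\ell\ge c(1-r_\ell),\qquad \dot r_\ell=-r_\ell\big(h(\Lambda_\ell)\kappa_\ell-h\kappa_0\big)\le-c\,h\,r_\ell(1-r_\ell).$$

Thus each $u_\ell$ increases, each $r_\ell$ decreases, and

$$\int hV\,dx\le\int hV\,dt\le C.\tag{6}$$

*While some category is close.* For a close category define

$$W_\ell=\int_x^{\Lambda_\ell}F_\ell^\gamma+\big(N_0^\gamma-(N_\ell')^{\gamma}\big)\int_x^\infty S^\gamma .$$

Both terms in $-\log r_\ell=\log(N_0/N'_\ell)+[H(\Lambda_\ell)-H(x)]$ lie in $[0,\log2]$. So Lemma 4.2 and (2) give, whenever $Bw$ is small,

$$W_\ell\asymp m^\gamma(1-r_\ell)/h=\sigma(1-r_\ell)/w.\tag{7}$$

At $t_1$ we have $Bw\le C/C_0$, and $W_\ell\ge c\Phi\sigma$ for every close $\ell$. Hence (5) holds strictly at $t_1$ if $C_0$ is large.

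Under (5), the proportions $a/|a|$ are within $O(V)$ of the uniform distribution on category $0$ and the close categories. Also $1/|a|=O(V)$, and $0\le z_\ell\le CV$ for close $\ell$. Lemma 4.1 gives $\Gamma_\ell\ge\gamma-CV$. By (1) and (7),

$$\frac{dW_\ell}{dx}\ge(F_0^\gamma-\bar F_0^\gamma)(x)-(F_\ell^\gamma-\bar F_\ell^\gamma)(x)-ChVW_\ell .$$

The integrating factor $\exp(C\int hV\,dx)$ is monotone, and it is bounded by (6). Integration by parts and (3) yield

$$W_\ell\ge cW_\ell(t_1)-CB\sigma\ge c'\Phi\sigma .$$

By (7), $1-r_\ell\ge c\Phi w$ for close $\ell$. In particular $\Phi w\le C$. For large $C_0$, condition (5) therefore remains strict for every category, close or not.

*After no category is close.* Let $t_2<t_*$ be the start of this stage, if it occurs. Then $\Phi w(t_2)\le C$. While $H(x)$ has grown by at most a constant $D$ since $t_2$, we have $w\le C_Dw(t_2)$, so (5) persists for large $C_0$. Lemma 4.1 gives $\kappa_\ell\ge c$ for $\ell\ge1$, and

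$$\kappa_0\le CV+\frac Cm\sum_{\ell\ge1}|\varepsilon_\ell(\Lambda_\ell)|.$$

Use (6) for the first term. For the second, use $dt\le C\,d\Lambda_\ell$ and the integral bound in (2). The growth of $H(x)$ is then

$$\int_{t_2}^t h\kappa_0\,dt'\le C_1+C_DBw(t_2),$$

with $C_1$ independent of $D$. Take $D=C_1+2$, and then $C_0$ so large that the last term is at most $1$. The growth never reaches $D$, so (5) holds until $t_*$. ∎

### 4.4 Proof of Part (a)

Put $B=\Theta/C'$ for a large constant $C'$. We may assume $B\ge1$, and we work on $\Omega_B$. While $x\le x_1$, we have $a_0\ge N/e-o(N)\ge N/3$. If $t_*$ occurs in this period, it is a takeover. Otherwise we verify the hypothesis of Lemma 4.4 with $I=1$.

Lemma 4.1 gives $du_\ell\ge(cz_\ell^+-Cz_\ell^-)\,dx$. Extend $F_\ell$ by $N_\ell$ to negative arguments, and let $\nu>0$. As long as $u_\ell\ge-\nu$,

$$a_0-a_\ell\ge\Theta\Delta_c/e-|\varepsilon_0(x)|-|\varepsilon_\ell(x)|-\big(F_\ell(x-\nu)-F_\ell(x)\big).$$

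The integral of the last bracket over $[0,x]$ is at most

$$\nu(N_\ell-F_\ell(x))\le\nu N(x/\tau+o(1)).$$

Here $1-S(x)\le x/\tau$ is Markov's inequality for a Poisson variable. Using (2) and $\Delta_c=N^{1-\gamma}\sigma/\tau$, we obtain

$$u_\ell\ge\sigma N^{-\gamma}\Big(c\Theta\frac x\tau-C_2B\Big)-C_2\nu\Big(\frac x\tau+o(1)\Big).$$

Choose $\nu=2C_2B\sigma N^{-\gamma}$. For large $C'$ the right side stays above $-\nu$, so the estimate holds up to $x_1$. Since $x_1\ge\tau$, at that point it gives $u_\ell\ge c'\Theta\sigma m_1^{-\gamma}$. Because $w_1=o(1)$, Lemma 4.4 applies with $\Phi=c'\Theta$. The failure probability is at most $C/B^2=O(\Theta^{-2})$. ∎

### 4.5 Proof of Part (b)

We slightly shorten the lifetimes outside category $0$. We show that this has bounded entropy cost and makes category $0$ win with probability at least $1/2$.

Fix $B$ so that Lemma 4.3 gives probability at least $1/2$. Next choose $\Psi=C'(\Theta+B)$ with $C'$ large, and then $\delta>0$ small in terms of $\Psi$. Let $I$ be the largest index with $w_I\le\delta$. For large $N$ we have $2\le I<i_*$ and

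$$\sum_{i\le I}\sigma_i^2\ge c(\delta)\,\sigma^2.\tag{8}$$

There are three cases in (8).

- If $\gamma>1/2$, then $\sigma\asymp\sigma_1$.
- If $\gamma=1/2$, the $\sigma_i$ decrease and $w_i\le m_i^{-1/2}\log N$, so $I\ge i_*/2$.
- If $\gamma<1/2$, then $\sigma\asymp\sigma_{i_*}$ and $w_i\le Cm_i^{-\gamma}$, so $I\ge i_*-C(\delta)$.

**The new lifetime law.** For $\xi\sim\mathrm{Gamma}(\tau,1)$ define

$$f(\xi)=\int_{x_1}^{x_I}m(y)^{\gamma-1}\mathbf 1\{\xi>y\}\,dy,\qquad \sigma_f^2=N\operatorname{Var}f,\qquad g=1-\frac{\Psi\sigma}{\sigma_f^2}(f-\mathbb Ef).$$

Since $f=0$ with probability $1-1/e$, we have $\sigma_f^2\ge cN\mathbb Ef^2\ge c'\sum_{i\le I}\sigma_i^2$. Weighting by $g$ changes $S$ to $S(1-d)$, where

$$d(y)=\frac{\Psi\sigma}{\sigma_f^2}\big(\mathbb E[f\mid\xi>y]-\mathbb Ef\big).$$

The function $d$ is nonnegative, nondecreasing, and constant after $x_I$. By Cauchy–Schwarz, for $y\le x_i$ and $i\le I$,

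$$d(y)\le\frac{\Psi\sigma}{\sigma_f}\sqrt{\frac{1-S(y)}{m(y)}}\le C\Psi w_i\sqrt{1-S(y)}.\tag{9}$$

Also $\min g=1-d(x_I)$, and $\max g\le1+C\Psi w_1$ because $\mathbb Ef\le C\sigma_f/\sqrt N$. Thus $1/2\le g\le3/2$ for small $\delta$.

By Fubini's theorem, $\int_{x_1}^{x_I}m^\gamma d=\Psi\sigma$. Together with (9) and Lemma 4.2, this gives

$$\int_0^{x_I}m^\gamma d\asymp\Psi\sigma.\tag{10}$$

**The change of measure.** Let $\phi_r(y)=\mathbb E\,g(y+\mathrm{Gamma}(\tau-r,1))$, with $\phi_\tau=g$, and put $\rho_r=\phi_{r+1}/\phi_r$. Since $g$ is nonincreasing, $1\le\rho_r\le3$. The birth process with these rates is the Poisson process weighted by $g(\xi)$, by Doob's transform.

Let $\mathbb P$ be the original law. Under $\mathbb Q$, each active worker in a category $\ell\ge1$ who has $r$ strikes is additionally struck alone at rate $(\rho_r(\Lambda_\ell)-1)\kappa_\ell$. The clocks are still defined by the original rates $\kappa_\ell$. Thus (1) and Lemmas 4.1–4.4 apply under $\mathbb Q$, with $\bar F_\ell=N_\ell S(1-d)$ for $\ell\ge1$.

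Under $\mathbb P$, every affected event already has rate at least $c$. The relative entropy formula for jump processes therefore gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\sum_v\mathbb E_{\mathbb Q}\int_0^{\xi_v}(\rho-1)^2\,dy\le C\sum_v\mathbb E_{\mathbb Q}\int_0^{\xi_v}(\rho\log\rho-\rho+1)\,dy,$$

where $\rho$ is evaluated along worker $v$'s history. Each final summand is the relative entropy of one birth process, namely $\mathbb E[g\log g]\le\operatorname{Var}g$. By (8),

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\Psi^2\sigma^2/\sigma_f^2\le C(\Theta).\tag{11}$$

**Category $0$ wins under $\mathbb Q$.** Work on $\Omega_B$. By (2), (9) and $|N_\ell-N|\le\Theta\Delta_c$, for all $\ell$ and $i\le I+1$,

$$\sup_{J_i}|F_\ell-m|+\frac1{L_i}\int_{J_i}|F_\ell-m|\le C\Psi m_iw_i.\tag{12}$$

Consider the period during which $x\le x_I$ and $|u_\ell|\le U\Psi\sigma m(x)^{-\gamma}$ for all $\ell$, where $U\ge1$ is a large constant. For $x\in J_i$, this bound is at most $\nu_i:=U\Psi w_iL_i$. For small $\delta$, every clock therefore lies in $J_i$ or an adjacent window.

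Extend $m$ by $N$ to negative arguments. The function $m(x-\nu_i)-m(x+\nu_i)$ is at most $C\nu_im_i/L_i$ on $J_i$, and its integral over $J_i$ is at most $C\nu_im_i$. Put $Z=\max_\ell|z_\ell|$. With (12), on the part of $J_i$ covered by this period,

$$\sup Z+\frac1{L_i}\int Z\,dx\le CU\Psi w_i .$$

For the integral we changed variables using $d\Lambda_\ell/dx=1+O(Z)$. All categories remain large and nearly equal, so $t_*$ does not occur in this period.

There are $j+1$ categories, and $Z$ is either zero or at least $1/|a|$. Since $\gamma_j=\gamma$, Lemma 4.1 shows that the bracket in (1) is $O(Z^2)$. Its total contribution is at most

$$C\sum_{i\le I}m_i^\gamma L_i(U\Psi w_i)^2\le CU^2\Psi^2\delta\,\sigma\le\sigma .$$

Integrate (1), using (3) and $|N_0^\gamma-N_\ell^\gamma|\int_0^\infty S^\gamma\le C\Theta\sigma$. The result is

$$\int_x^{\Lambda_\ell}F_\ell^\gamma=\int_0^x(N_\ell S)^\gamma\big(1-(1-d)^\gamma\big)+O\big((\Theta+B)\sigma\big).$$

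The left side is $m^\gamma u_\ell$ up to a factor in $[c,C]$. By (10), the right side has absolute value at most $C\Psi\sigma$. Choosing $U$ large, before $\delta$, shows that the period lasts until $x=x_I$. At that time (10) and the choice of $\Psi$ give $u_\ell\ge c\Psi\sigma m_I^{-\gamma}$.

Finally, (10) and $\int_0^\infty m^\gamma\asymp\tau N^\gamma$ imply

$$d(x_I)\ge c\Psi\Delta_c/N\ge\Theta\Delta_c/N .$$

Hence $N'_\ell:=N_\ell(1-d(x_I))\le N_0$ for $\ell\ge1$, and Lemma 4.4 applies with $\Phi=c\Psi$.

The takeover event $\mathcal E$ thus has $\mathbb Q(\mathcal E)\ge1/2$. The entropy inequality

$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$$

and (11) give $\mathbb P(\mathcal E)\ge c_\Theta$. ∎

## 5 Conclusion

A reliable plurality does not by itself make a permanent block-list safe. The lead must be large compared with $\Delta_c(N,\tau)$, which for many categories and a fixed threshold is close to linear in $N$. Raising the threshold by a constant factor does not change the exponent, but changing the strike rule can, and the lone rule attains the largest possible $\gamma$.

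The lower bound concerns counter-based block-lists inspected after every iteration. It does not cover servers that record who agreed with whom or that readmit workers. Long checking periods, and values of $n$ or $k$ that grow with $N$, are not treated here.

## References

[1] X. Li, L. Huang and D. Needell. Distributed randomized Kaczmarz for the adversarial workers. arXiv:2203.00095, 2022.

[2] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

[3] L. Huang, X. Li and D. Needell. Randomized Kaczmarz in adversarial distributed setting. *SIAM J. Sci. Comput.* 46, 2024.

[4] S. Shvaiko, L. Huang and E. Rebrova. Quantile randomized Kaczmarz algorithm with whitelist trust mechanism. arXiv:2602.12483, 2026.

[5] D. Williams and P. McIlroy. The OK Corral and the power of the law. *Bull. London Math. Soc.* 30, 1998.

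[6] J. F. C. Kingman and S. E. Volkov. Solution to the OK Corral model via decoupling of Friedman's urn. *J. Theoret. Probab.* 16, 2003.

[7] M. Függer, T. Nowak and J. Rybicki. Majority consensus thresholds in competitive Lotka–Volterra populations. arXiv:2405.03568, 2024.

[8] D. ben-Avraham and S. Redner. Kinetics of n-species annihilation: mean-field and diffusion-controlled limits. *Phys. Rev. A* 34, 1986.

[9] E. Ben-Naim and P. L. Krapivsky. Finite size fluctuations in interacting particle systems. *Phys. Rev. E* 69, 2004. arXiv:cond-mat/0312509.

[10] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[11] P. Billingsley. *Convergence of Probability Measures*, second edition. Wiley, 1999.
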